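\documentclass{article}

\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem*{remark}{Remark}

\newcommand{\Nat}{\mathbb{N}}
\newcommand{\Ord}{\mathcal{O}}
\newcommand{\prf}{\mathcal{P}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\TA}{\mathbb{T}_{\mathcal{A}}}
\newcommand{\TC}{\mathbb{T}_{\mathcal{C}}}
\newcommand{\rel}[1]{\langle #1 \rangle}
\newcommand{\comp}{\mathbin{;}}
\DeclareMathOperator{\Lim}{Lim}

\begin{document}

\title{From Finite to Transfinite Size Relationships \\ in Cyclic Entailment Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A cyclic proof of an entailment constrains the size of its consequent in terms of the sizes in its antecedent. These sizes are ordinals, but the analysis of Rowe and Brotherston compares them along single finite paths of the proof. It therefore does not cover infinitely branching inductive definitions, such as accessibility predicates, where a size is a supremum over infinitely many paths.

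We determine the best bound that the traces of a proof imply in this setting. Our main result is a \emph{transfer principle} for all cyclic proofs with finite progression steps. Up to a constant factor, this bound satisfies a polynomial inequality at all positive ordinals, in Hessenberg's natural arithmetic, if and only if it does so at the positive integers. For such proofs, a consequent size is thus either unbounded in terms of a given antecedent size or bounded by an optimal \emph{rational} power of it, and deciding a given inequality up to a constant factor is PSPACE-complete. For arbitrary cyclic proofs, we show that the best bound is exactly computable when the sizes and progression steps lie below $\varepsilon_0$.
\end{abstract}

We take as our setting the abstract cyclic entailment systems of Rowe and Brotherston \cite{RB17a,RB17b}. We ask for the strongest relationship between the sizes of antecedent and consequent that can be read off a proof, when these sizes are arbitrary ordinals.

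Throughout, $\Ord$ is the set of ordinals below a fixed, arbitrarily large $\varepsilon$-number. We write $+$ and $\cdot$ (or juxtaposition) for the usual ordinal operations, and $\oplus$ and $\otimes$ for Hessenberg's \emph{natural} sum and product, which treat Cantor normal forms as polynomials in $\omega$. The natural operations are commutative, associative and strictly monotone on positive ordinals, and they bound the usual ones from above. We call an ordinal \emph{principal} if it has the form $\omega^{\omega^\xi}$. The ordinals below a principal ordinal are closed under all four operations. Every power of $\omega$ is uniquely a product $\mu_1 \cdots \mu_l$ of principal ordinals $\mu_1 \geq \dots \geq \mu_l$ ($l \geq 0$), and on such sequences the two products agree.

\begin{definition}[Cyclic Proofs]
A \emph{cyclic proof} $\prf$ is a finite directed multigraph whose edges lead from conclusions to premises. Each node $\nu$ carries a sequent $A_\nu \vdash C_\nu$ and finite sets $\TA(\nu)$ and $\TC(\nu)$ of \emph{left-hand} and \emph{right-hand trace values}. Each edge $e$ from $\nu$ to $\nu'$ carries partial functions
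\[
\delta^e_1 : \TA(\nu) \times \TA(\nu') \rightharpoonup \Ord
\qquad
\delta^e_2 : \TC(\nu) \times \TC(\nu') \rightharpoonup \Ord .
\]
The elements of their domains are \emph{trace pairs}, and their values are \emph{progression steps}. A \emph{trace} along a path is a sequence of trace values joined by trace pairs. We require that some tail of each infinite path has a left-hand trace with infinitely many positive steps. We call $\prf$ \emph{finitely progressing} if all its steps are finite.
\end{definition}

The size of a trace value in a model $m$ is given by a partial function $\Theta$ with values in $\Ord$, where $\Theta(\sigma, m)$ is defined whenever $\sigma \in \TA(\nu)$ and $m \models A_\nu$. Typically it is the first stage of an inductive definition at which some formula holds in $m$. By subtracting a constant on the left, we may take the least size to be $0$.

\begin{definition}[Points and Terminal Values]
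A \emph{point} is a triple $(\nu, \tau, m)$ such that $\tau \in \TC(\nu)$, $m \models A_\nu$, and $\Theta(\tau, m)$ is defined. The pair $(\nu, \tau)$ is \emph{terminal} if no trace pair leaves $\tau$ at $\nu$. Each terminal pair has one of the following annotations, which is part of $\prf$ and must be respected by $\Theta$:
\begin{enumerate}[nosep,label=\roman*)]
\item \emph{excluded}: there is no point $(\nu, \tau, m)$;
\item \emph{ground}: $\Theta(\tau, m) = 0$ at every point $(\nu,\tau,m)$;
\item \emph{equated} with a possibly empty set $T_\nu(\tau) \subseteq \TA(\nu)$: at every point $(\nu,\tau,m)$ we have $\Theta(\tau, m) = \Theta(\sigma, m)$ for all $\sigma \in T_\nu(\tau)$.
\end{enumerate}
\end{definition}

\begin{definition}[Branching Descent Property]
A point $(\nu', \tau', m')$ is a \emph{successor} of a point $(\nu, \tau, m)$ along an edge $e$ from $\nu$ to $\nu'$ if $\delta^e_2(\tau, \tau')$ is defined and
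$\Theta(\sigma', m') + \delta^e_1(\sigma, \sigma') \leq \Theta(\sigma, m)$
for all left-hand trace pairs $(\sigma, \sigma')$ of $e$. We say that $\Theta$ has the \emph{branching descent} property if each point $(\nu,\tau,m)$ with $(\nu, \tau)$ non-terminal has a successor, and
\[
\Theta(\tau, m) \leq \sup \bigl( \Theta(\tau', m') + \delta^e_2(\tau, \tau') \bigr),
\]
where the supremum ranges over all edges $e$ and all successors along them.
\end{definition}

The descending model property of \cite{RB17a}, read (as in the soundness proof there) for all left-hand trace pairs at once, asks for a \emph{single} successor achieving this inequality. That rules out consequents such as $\mathit{Acc}(x)$, defined by the clause $\forall y \prec x.\, \mathit{Acc}(y)$. The stage at which a universal formula becomes true is the supremum of the stages of its instances, and no instance need attain it.

We collect the trace information of a proof in a single graph.

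\begin{definition}[Size Graphs]
A \emph{size graph} is a finite directed multigraph in which each vertex $v$ has a finite set $L(v)$ of \emph{coordinates}, including a \emph{sink} $\top$. A \emph{matrix} from $v$ to $v'$ is a map $M : L(v) \times L(v') \to \Ord \cup \{\bot\}$, with $\bot$ meaning `undefined', whose column $\top$ is everywhere defined and whose row $\top$ has the single defined entry $M(\top,\top) = 0$. Each edge $e$ from $v$ to $v'$ has a \emph{weight} $b(e) \in \Ord$ and a matrix $M_e$ from $v$ to $v'$. There is a \emph{final} vertex $f$ with $L(f) = \{\top\}$, which has no outgoing edges and whose incoming edges have weight $0$. We write $W$ for the largest $|L(v)|$.

The size graph of $\prf$ has, besides $f$, the vertices $(\nu, \tau)$ for $\tau \in \TC(\nu)$, with coordinates $\TA(\nu) \cup \{\top\}$. Its edges are:
\begin{enumerate}[nosep,label=\roman*)]
\item for each right-hand trace pair $(\tau, \tau')$ of an edge $e$ from $\nu$ to $\nu'$, an edge from $(\nu, \tau)$ to $(\nu', \tau')$ with weight $\delta^e_2(\tau, \tau')$ and entries $\delta^e_1$;
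\item from each terminal pair that is not excluded, an edge to $f$;
\item at each equated pair $(\nu,\tau)$, a loop of weight $1$ with entry $1$ at $(\sigma, \sigma)$ for each $\sigma \in T_\nu(\tau)$.
\end{enumerate}
In each of these matrices, column $\top$ is $0$ and all unmentioned entries are $\bot$.
\end{definition}

Matrices are multiplied in the ordinal max-plus semiring of \cite{RB17a}, where $\bot$ is least and absorbs sums, and the sink plays the role of the sink state used there. A \emph{walk} through $M_1, \dots, M_n$ is a sequence of coordinates $k_0, \dots, k_n$ with every $M_s(k_{s-1}, k_s)$ defined. Its weight is the reversed sum $M_n(k_{n-1}, k_n) + \dots + M_1(k_0, k_1)$. The entry $(i,j)$ of $M_1 \cdots M_n$ is the largest weight of a walk from $i$ to $j$. Matrices act on vectors by $(My)_i = \max_j (y_j + M(i,j))$.

\begin{definition}[Configurations and the Size Bound]
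A \emph{configuration} is a pair $(v, x)$ with $x \in \Ord^{L(v)}$ and $x_\top = 0$. Configurations at the same vertex are ordered coordinatewise, and $o$ denotes the unique configuration at $f$. For a matrix $M$ from $v$ to $v'$, the relation $\rel{M}$ holds between $(v, x)$ and $(v', y)$ when $x \geq My$. A pair in $\rel{M_e}$ is a \emph{move} along $e$, and a configuration is \emph{live} if finitely many moves lead from it to $o$. The \emph{size bound} $F$ is the least function from live configurations to $\Ord \cup \{\infty\}$ such that
\begin{equation}
F(c) \geq F(c') + b(e) \label{eq:F}
\end{equation}
for every move along an edge $e$ from $c$ to a live $c'$.
\end{definition}

By the Knaster--Tarski theorem, $F$ exists and $F(c)$ is the supremum of the right-hand sides of \eqref{eq:F}. Hence $F$ is monotone. At an equated pair $(\nu, \tau)$, a direct induction shows that its value is the least $x_\sigma$ with $\sigma \in T_\nu(\tau)$, or $\infty$ if there is none. To each point $(\nu, \tau, m)$ we associate the configuration at $(\nu, \tau)$ given by $x_\sigma = \Theta(\sigma, m)$. Then $F$ is exactly the size relationship implied by the traces of $\prf$, in the following sense.

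\begin{theorem}[Soundness and Optimality of the Size Bound]
\label{thm:sound}
If $\Theta$ has the branching descent property, then the configuration $c$ of every point $(\nu, \tau, m)$ is live and $\Theta(\tau, m) \leq F(c)$.

Conversely, regard the sequents of $\prf$ as distinct uninterpreted labels, and let $\beta \in \Ord$. Then there are models, and a function $\Theta$ with the branching descent property, such that every live configuration $c$ at a non-terminal pair belongs to a point with $\Theta(\tau, m) = \min(F(c), \beta)$.
\end{theorem}
\begin{proof}
An infinite sequence of successors would follow an infinite path, and a progressing trace along its tail would give an infinite descending sequence of ordinals. So we may use induction on the successor relation. At terminal pairs the claim follows from the annotations. Elsewhere, passing to a successor is a move, so the claim follows from branching descent and \eqref{eq:F}.

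For the converse, take as models of $A_\nu$ and $C_\nu$ the live configurations $c = ((\nu, \tau), x)$. Put $\Theta(\sigma, c) = x_\sigma$ and $\Theta(\tau, c) = \min(F(c), \beta)$, leaving the other right-hand values undefined. At an equated pair, retain only those $c$ whose equated coordinates all equal $\min(F(c), \beta)$. If the target of a move has been discarded, then lowering its equated coordinates to this value gives a retained target with the same right-hand size. Branching descent now holds because $F(c)$ is the supremum of the right-hand sides of \eqref{eq:F}.
\end{proof}

Rowe and Brotherston write $\tau \leq^\nu_\prf \sigma$ when every right-hand trace from $(\nu, \tau)$ to a non-excluded terminal pair is matched by a left-hand trace from $\sigma$, along a prefix of the same path, whose steps have at least the same reversed sum. Unless the terminal pair is ground, the left-hand trace must cover the whole path and end in an equated value. Under their hypothesis on $\Theta$, this ordering implies $\Theta(\tau, m) \leq \Theta(\sigma, m)$. With infinite branching it does not.

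\begin{example}
\label{ex:factor}
Let the root $\nu$ pass $\sigma$, with step $0$, to each of $\sigma_1, \dots, \sigma_n$. The proof then runs through $n$ consecutive loops and ends in a ground pair. The $i$th loop has right-hand step $1$ and step $n$ on $\sigma_i$; otherwise all trace values are passed on with step $0$. A path making $k_i$ turns around the $i$th loop has right-hand sum $\sum_i k_i \leq n \max_i k_i$, so $\tau \leq^\nu_\prf \sigma$. But when $\sigma$ has size $\omega$, each loop contributes $\omega$ to the size bound, which is therefore $\omega \cdot n$.
\end{example}

Our main result, Theorem~\ref{thm:transfer}, says that for finitely progressing proofs a constant factor is \emph{all} that can be lost in passing to the transfinite. This holds for every polynomial relationship, in any number of antecedent sizes. The proofs need not be trace injective, dynamic or balanced, as the decision procedure of \cite{RB17a} requires.

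The closest earlier results concern size-change termination \cite{LJB01} and max-plus automata. For finite values, Colcombet, Daviaud and Zuleger \cite{CDZ14} showed that the longest run of a terminating size-change system with values at most $N$ has order $N^r$, for a computable rational $r$. Daviaud, Purser and Tcheng \cite{DPT25} showed that linear domination between max-plus automata over $\Nat$ is PSPACE-complete. For ordinal values, the ranking functions of Lee and Ben-Amram \cite{Lee09,BL09} give upper bounds with integer exponents, as does a theorem of Blass and Gurevich \cite{BG08} that we use below. Those bounds are not in general sharp for a given system. We will see that the sharp ordinal exponent is the rational one from the finite case.

Our first task is to describe transfinitely long computations by single matrices. Write $Q \comp Q'$ for the composition of relations, with $Q$ first, so that $\rel{MN} = \rel{M} \comp \rel{N}$. Call a relation $Q$ on configurations \emph{monotone} if $c_1 \geq c \mathrel{Q} c' \geq c'_1$ implies $c_1 \mathrel{Q} c'_1$. For a set $\G$ of matrices, the union $\rel{\G}$ of the relations $\rel{M}$ with $M \in \G$ is monotone. It is transitive if $\G$ is closed under products.

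\begin{definition}[Transfinite Powers]
For a transitive monotone relation $Q$, let $Q^1 = Q$ and $Q^{\beta + 1} = Q \comp Q^\beta$, and let $Q^\lambda = \bigcap_{1 \leq \beta < \lambda} Q^\beta$ for limit $\lambda$.
\end{definition}

\begin{lemma}
\label{lem:powers}
The relations $Q^\beta$ are monotone and transitive, and decrease with $\beta$. For $\alpha, \beta \geq 1$ we have $Q^{\alpha + \beta} = Q^\beta \comp Q^\alpha$ and $Q^{\alpha\beta} = (Q^\alpha)^\beta$.
\end{lemma}
\begin{proof}
Monotonicity and the inclusion $Q \comp Q^\beta \subseteq Q^\beta$ follow by induction on $\beta$, so the powers decrease. We prove the first equation by induction on $\beta$. Only the inclusion from left to right at a limit $\lambda$ needs an argument. Suppose that $(c, c')$ lies in $Q^\beta \comp Q^\alpha$ for all $1 \leq \beta < \lambda$. By monotonicity, each intermediate configuration can be chosen minimal in $\{ d \mid d \mathrel{Q^\alpha} c' \}$. This set has finitely many minimal elements, by Dickson's lemma for well-orders. So one $d$ serves for cofinally many $\beta$, and then $c \mathrel{Q^\lambda} d \mathrel{Q^\alpha} c'$.

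Transitivity follows from $Q^{\alpha + \alpha} \subseteq Q^\alpha$. The second equation follows from the first by induction on $\beta$.
\end{proof}

For a non-empty path $\pi$, let $M_\pi$ be the product of its edge matrices. Call $\pi$ \emph{positive} if one of its edges has positive weight. Let $\G(1)$ be the set of matrices of positive paths, and put $R = \rel{\G(1)}$. By induction on $\beta$, the relation $R^\beta$ is closed under composition with moves on either side.

\begin{lemma}
\label{lem:FR}
Suppose that all edge weights are $0$ or $1$, and let $1 \leq \beta \in \Ord$. Then $c \mathrel{R^\beta} o$ if and only if $c$ is live and $F(c) \geq \beta$.
\end{lemma}
\begin{proof}
If $c \mathrel{R} c'$ and $c'$ is live, then $c$ is live and $F(c) \geq F(c') + 1$. This gives the `only if' direction by induction on $\beta$. For live $c$, let $G(c)$ be the supremum of the $\beta$ with $c \mathrel{R^\beta} o$. These $\beta$ form an initial segment of the positive ordinals that is closed under limits in $\Ord$, so $G(c) \geq \beta$ implies $c \mathrel{R^\beta} o$. Now $G$ satisfies \eqref{eq:F}: for weight $0$ by closure under moves, and for weight $1$ by the definitions of $R$ and $R^{\beta+1}$. Hence $F \leq G$.
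\end{proof}

The following constructions are transfinite analogues of the stabilisation of a tropical matrix (see, e.g., \cite{Kir05,DPT25}).

\begin{definition}[Iterates and Limits]
Let $E$ be a matrix from a vertex to itself, viewed as a directed graph whose arcs are its defined entries. The \emph{gain} $g(C)$ of a strongly connected component $C$ is the largest entry on an arc within $C$, or $0$ if there is none. A \emph{route} from $k$ to $k'$ is a sequence of distinct components $C_0 \ni k, \dots, C_n \ni k'$, together with an arc from $C_{t-1}$ to $C_t$ for each $0 < t \leq n$, whose entry we call $a_t$. For an ordinal $\gamma$, the \emph{iterate} $E^{[\gamma]}$ has as its entry $(k, k')$ the maximum, over these routes, of $g(C_n)\gamma + a_n + \dots + g(C_1)\gamma + a_1 + g(C_0)\gamma$. Thus the entry $(i,j)$ of a product $X E^{[\gamma]} Y$ is the maximum of finitely many sums
\begin{equation}
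a_{n+1} + g(C_n)\gamma + a_n + \dots + a_1 + g(C_0)\gamma + a_0 \label{eq:route}
\end{equation}
in which $a_0 = X(i,k)$ and $a_{n+1} = Y(k',j)$ are defined. For principal $\mu$, the \emph{limit} $\Lim_\mu(X, E, Y)$ has as its entry $(i,j)$ the maximum, over the same choices, of
\begin{gather}
a_{n+1} + a_n + \dots + a_0, \label{eq:A} \\
a_{n+1} + \dots + a_{t+1} + g(C_t)\mu \qquad (0 \leq t \leq n). \label{eq:B}
\end{gather}
\end{definition}

\begin{lemma}
\label{lem:iterate}
\begin{enumerate}[nosep,label=\arabic*.]
\item $E^n \leq E^{[n]}$ for $1 \leq n < \omega$.
\item If $Q$ is transitive and monotone and $\rel{E} \subseteq Q$, then $\rel{E^{[\gamma]}} \subseteq Q^\gamma$ for $\gamma \geq 1$.
\item $X E^{[\gamma]} Y \leq \Lim_\mu(X, E, Y)$ for $\gamma < \mu$.
\end{enumerate}
\end{lemma}
\begin{proof}
The iterates increase with $\gamma$, and $E^{[0]}$ has zero diagonal. Also $E E^{[\gamma]} \leq E^{[\gamma+1]}$. Indeed, an arc placed before a route either lies within $C_0$, in which case its entry is at most $g(C_0)$, or extends the route by a new component. The first two claims follow by induction.

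For the third, consider a sum \eqref{eq:route}, and let $u_t$ be the part of it to the right of $g(C_t)\gamma$. When $g(C_t) > 0$, the ordinal $g(C_t)\mu$ is a power of $\omega$ exceeding $g(C_t)\gamma$. So $g(C_t)\gamma + u_t = u_t$ if $u_t \geq g(C_t)\mu$, and $g(C_t)\gamma + u_t < g(C_t)\mu$ otherwise. If the first case holds for all $t$, the sum equals \eqref{eq:A}. If not, it is bounded by \eqref{eq:B} for the largest $t$ in the second case.
\end{proof}

To show that limits account for all of $Q^\mu$, we need finite quotients of the ordinals. By a \emph{congruence} we mean an equivalence $\approx$ on $\Ord$ that has finitely many classes and respects $+$ and $\max$. The \emph{$\approx$-type} of a matrix consists of its source, its target and the classes of its entries, with $\bot$ in a class of its own.

We use two constructions. First, for $a \leq z$ let $z - a$ be the unique ordinal with $a + (z - a) = z$. For a finite set $Z$ of ordinals, the set $Z'$ of remainders $z - a$ with $z \in Z$ is finite, contains $Z$, and is closed under taking remainders. Put $a \approx_Z a'$ when, for each $z \in Z'$, the ordinals $z - a$ and $z - a'$ are equal or both undefined. There are finitely many classes, each is an interval, and $z - (a + a') = (z - a) - a'$. So $\approx_Z$ is a congruence, and for $z \in Z$ the class of $a$ determines whether $a \leq z$.

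Second, given a congruence $\approx$ and a principal $\mu$, put $a \approx^\mu a'$ when $a \approx a'$ and $a\mu \approx a'\mu$. This is again a congruence, since $(a + a')\mu = \max(a\mu, a'\mu)$.

Blass and Gurevich \cite{BG08} proved the following. \emph{If a transitive relation is covered by well-founded relations of ordinal heights $\alpha_1, \dots, \alpha_n$ on the same set, then it is well-founded, of height at most $\alpha_1 \otimes \dots \otimes \alpha_n$.}

\begin{theorem}[Acceleration]
\label{thm:accel}
Let $\G$ be a set of matrices closed under products, let $Q = \rel{\G}$, and let $\mu$ be principal. Then $Q^\mu$ is the union of the relations $\rel{\Lim_\mu(X, E, Y)}$ with $X, E, Y \in \G$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:iterate}, each of these relations is contained in $Q \comp Q^\gamma \comp Q \subseteq Q^\gamma$ for all $1 \leq \gamma < \mu$, and hence in $Q^\mu$.

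Conversely, suppose $c \mathrel{Q^\mu} c'$, with $c = (v, x)$ and $c' = (v', y)$. Let $\approx$ be $\approx_Z$, where $Z$ is the set of entries of $x$. In this proof, `type' means $\approx^\mu$-type. Let $D = \{ d \mid c \mathrel{Q} d \mathrel{Q} c' \}$. For a relation $T$ on $D$, say that $d$ has \emph{rank at least $\gamma$} if for each $\gamma' < \gamma$ there is a $d'$ of rank at least $\gamma'$ with $d \mathrel{T} d'$. Call $T$ \emph{high} if it has elements of rank at least $\gamma$ for every $\gamma < \mu$.

The restriction of $Q$ to $D$ is high: by induction on $\gamma$, any $d$ with $c \mathrel{Q} d \mathrel{Q^{1+\gamma}} c'$ has rank at least $\gamma$. For each triple of types, form the relation consisting of the pairs $(d, d')$ such that
\[
c \mathrel{\rel{X'}} d \mathrel{\rel{E'}} d' \mathrel{\rel{Y'}} c'
\]
for some $X', E', Y' \in \G$ of those types. These finitely many relations cover $Q$ on $D$. A relation that is not high is well-founded with height below $\mu$. So, by the theorem of Blass and Gurevich, one of them, $T$, is high. Choose $X, E, Y_0 \in \G$ of the corresponding types. Since $T$ has chains of length two, $E$ leads from a vertex to itself. Put $Y = EY_0$. We show that $x \geq \Lim_\mu(X, E, Y)\,y$ by considering each term in the entry $(i,j)$.
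\begin{description}[font=\normalfont]
\item[Terms \eqref{eq:A}:]
Components are strongly connected, so the route can be filled out to a walk from $i$ to $j$ through $X$, then $m \geq 1$ copies of $E$, then $Y_0$. Its weight $a$ is at least \eqref{eq:A}. A $T$-chain of length $m$ gives matrices of the same types with $x \geq X'E_1 \cdots E_m Y' y$. The same coordinates form a walk through these, of weight $a' \approx a$. Since $y_j + a' \leq x_i$, also $y_j + a \leq x_i$.

\item[Terms \eqref{eq:B}:]
We may assume $g(C_t) > 0$. Choose a cycle in $C_t$ of weight $g \geq g(C_t)$, say of length $p$ and based at $k$. There is a walk from $i$ to $k$ through $X$ and $l \geq 0$ copies of $E$. There is also a walk from $k$ to $j$ through $m \geq 1$ copies of $E$ and then $Y_0$, of weight $a \geq a_{n+1} + \dots + a_{t+1}$. Let $a_*$ and $g_*$ be the least ordinals in the $\approx^\mu$-classes of $a$ and $g$.

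We claim that if $d$ has $T$-rank at least $m + p\gamma$, then its coordinate $k$ is at least $y_j + a_* + g_*\gamma$. For $\gamma = 0$, follow the second walk along a $T$-chain of length $m$ from $d$. For $\gamma + 1$, follow the cycle along a $T$-chain of length $p$ from $d$ to an element of rank at least $m + p\gamma$. At limits, use continuity.

Now let $\gamma < \mu$, and take an element of rank at least $m + p\gamma + l$. Following the first walk from $c$ to this element, and then along a suitable $T$-chain of length $l$, gives $x_i \geq y_j + a_* + g_*\gamma$. Hence $x_i \geq y_j + a_* + g_*\mu$. This last ordinal is $\approx$-equivalent to $y_j + a + g\mu$, which is therefore at most $x_i$ too. \qedhere
\end{description}
\end{proof}

For principal $\mu_1 \geq \dots \geq \mu_l$, let $\G(\mu_1 \cdots \mu_l)$ be the closure under products of the matrices $\Lim_{\mu_l}(X, E, Y)$ with $X, E, Y \in \G(\mu_1 \cdots \mu_{l-1})$. By Lemma~\ref{lem:powers} and Theorem~\ref{thm:accel},
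\begin{equation}
R^{\omega^\xi} = \rel{\G(\omega^\xi)} \qquad \text{for every } \xi \in \Ord. \label{eq:RG}
\end{equation}
This already determines the size bound exactly.

\begin{theorem}[Computability of the Size Bound]
\label{thm:compute}
Given a cyclic proof and a configuration $c$, with all steps and entries below $\varepsilon_0$ and in Cantor normal form, one can decide whether $c$ is live and, if so, compute $F(c)$. The result is either $\infty$ or an ordinal below $\varepsilon_0$.
\end{theorem}
\begin{proof}
We first remove, one at a time, the edges of weight greater than $1$. Let $e$ lead from $v$ to $v'$ with weight $b > 1$. Say that a matrix \emph{copies} $k$ if it has entry $0$ at $(k,k)$. Add a coordinate $p$ to all vertices but $f$, copied by all edges not entering $f$. Replace $e$ by a new vertex $w$, with the coordinates of $v'$ and a counter $n$, and by three edges:
\begin{enumerate}[nosep,label=\roman*)]
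\item one from $v$ to $w$ of weight $0$, with the entries of $M_e$ and a $0$ at $(p, n)$;
\item a loop at $w$ of weight $1$, with a $1$ at $(n, n)$, copying all other coordinates;
\item one from $w$ to $v'$ of weight $0$, copying all coordinates but $n$.
\end{enumerate}
Liveness at the old vertices is unchanged. Let $F'$ be the new size bound. By induction on the value of $n$ we have $F'(w, x, b, n) \geq F'(v', x, b) + n$, so $F'$ with $p = b$ satisfies the old inequalities \eqref{eq:F}. Conversely, the new inequalities are satisfied by the function that is $F(u, x)$ at old vertices $u$ and $F(v', x) + n$ at $w$ when $p, n \leq b$, and $\infty$ otherwise. So $F(u,x) = F'(u,x,b)$, and we may assume that all weights are $0$ or $1$.

Next, let $\xi < \varepsilon_0$ and let $\approx$ be a congruence that is decidable below $\varepsilon_0$. We can compute a finite subset of $\G(\omega^\xi)$ representing all its $\approx$-types. For $\G(1)$, extend paths by edges, recording type and positivity, until nothing new appears. For the inductive step, \eqref{eq:A} and \eqref{eq:B} show that the $\approx$-type of $\Lim_\mu(X, E, Y)$ depends only on the $\approx^\mu$-types of $X$, $E$ and $Y$. So we compute representatives of these, form their limits, and take products until no new type appears.

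Let $c = (v,x)$, and let $Z$ be the set of entries of $x$. For a matrix $M$ from $v$ to $f$, whether $c \mathrel{\rel{M}} o$ depends only on the $\approx_Z$-type of $M$. So liveness is decidable. For $\beta = \omega^{\xi_1} + \dots + \omega^{\xi_n}$, Lemmas~\ref{lem:powers} and~\ref{lem:FR} and equation \eqref{eq:RG} show that $F(c) \geq \beta$ exactly when $c \mathrel{\rel{M_n \cdots M_1}} o$ for some $M_s \in \G(\omega^{\xi_s})$. This too is decidable.

Finally, take a principal $\mu < \varepsilon_0$ above all entries of $x$. If $F(c) < \mu$, search for the $\beta < \mu$ with $F(c) \geq \beta$ but not $F(c) \geq \beta + 1$. Otherwise $c \mathrel{\rel{\Lim_\mu(X, E, Y)}} o$ for some $X, E, Y \in \G(1)$. All entries of this limit are below $\mu$, so every gain in its terms \eqref{eq:B} is $0$. The limit is then the same matrix for every principal ordinal, and $F(c) = \infty$.
\end{proof}

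We now turn to the behaviour of $F$ as a function. From here on, $\prf$ is \emph{finitely progressing}. We will show that, up to a constant factor, $F$ is attained by at most $W$ nested loops, each repeated some ordinal number of times.

The \emph{profile} $[\pi]$ of a non-empty path is $M_\pi$ with all positive entries replaced by $1$; it is a size-change graph in the sense of \cite{LJB01}. Profiles form a finite semigroup with $[\pi][\pi'] = [\pi\pi']$, once a zero is adjoined for undefined products. From now on, a \emph{trace} along $\pi$ means a walk through its edge matrices, and it \emph{progresses} where it uses a positive entry.

\begin{definition}[Nests]
A \emph{nest} of depth $h \geq 0$ is a path $\pi$ with non-empty segments $I_1, \dots, I_h$ and $I_{h+1} = \pi$, such that $I_1$ is positive and, for each \emph{level} $t \leq h$:
\begin{enumerate}[nosep,label=\roman*)]
\item the profile $P_t = [I_t]$ is idempotent; and
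\item $I_t$ is flanked by segments $I_t^-$ and $I_t^+$ of profile $P_t$, with $I_t^- I_t I_t^+$ a segment of $I_{t+1}$.
\end{enumerate}
A trace along $\pi$ \emph{recurs} at level $t$ if it enters $I_t$ at $k$ and leaves it at $k'$ with $P_t(k', k)$ defined. It \emph{charges} a set $S$ of levels if it recurs at every $t \in S$ and progresses within $I_{\min S}$, where $\min \emptyset = h + 1$. We say that $S$ is \emph{charged to $i$} if some trace starting at $i$ charges it.

\emph{Counts} for the nest are ordinals $\gamma_1, \dots, \gamma_h \geq 1$. We write $\gamma_S = \bigotimes_{t \in S} \gamma_t$, so that $\gamma_\emptyset = 1$. A vector $x$ \emph{affords} the counts if $\gamma_S \leq x_i$ whenever $S$ is charged to $i$.
\end{definition}

We always write $I_{t+1} = U_t I_t V_t$. The purpose of the flanks is to ensure that
\begin{equation}
[U_t] P_t = [U_t], \qquad P_t [V_t] = [V_t], \qquad [I_{t+1}] = [U_t][V_t]. \label{eq:flank}
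\end{equation}
Informally, repeating each $I_t$ for $\gamma_t$ turns adds $\gamma_1 \cdots \gamma_h$ to the size of the consequent, while a trace charging $S$ descends by about $\gamma_S$. We first check that no trace descends by much more.

\begin{lemma}[Pumping]
\label{lem:pump}
For each nest from $v$ to $f$ there is a $K \in \Nat$ such that, for all counts, if $K \otimes \gamma_S \leq x_i$ whenever $S$ is charged to $i$, then $(v, x) \mathrel{R^{\gamma_1 \cdots \gamma_h}} o$.
\end{lemma}
\begin{proof}
Put $A_1 = M_{I_1}$ and $A_{t+1} = M_{U_t} A_t^{[\gamma_t]} M_{V_t}$. Lemmas~\ref{lem:powers} and~\ref{lem:iterate}, with closure under moves, give $\rel{A_t} \subseteq R^{\gamma_1 \cdots \gamma_{t-1}}$ by induction. Regard $I_t$ as a nest of depth $t - 1$. It suffices to find $K_t \in \Nat$, independent of the counts, with the following property. If $A_t(i,j)$ is defined, then some trace along $I_t$ leads from $i$ to $j$. If it is positive, then some such trace charges a set $S$ with $A_t(i,j) \leq K_t \otimes \gamma_S$.

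For $t = 1$, take $S = \emptyset$. For the inductive step, $A_{t+1}(i,j)$ is a sum \eqref{eq:route} with at most $2W + 1$ summands. Every arc of $A_t$ is an arc of $P_t$. So, by \eqref{eq:flank}, both $[U_t](i,k)$ and $[V_t](k,j)$ are defined for every $k$ in a component on the route. In particular, $[I_{t+1}](i,j)$ is defined. The sum is at most the natural product of $2W + 1$ with its largest summand, so it remains to bound that summand when it is positive.

If it is $a_0$ or $a_{n+1}$, then it is a finite constant. Also $[I_{t+1}](i,j) = 1$ by \eqref{eq:flank}, so we take $S = \emptyset$. Otherwise it is $A_t(k,k')$ or $A_t(k,k')\gamma_t$, with $k$ and $k'$ in components on the route. The inductive hypothesis gives a trace along $I_t$ from $k$ to $k'$ charging some $S$, and we extend it to a trace along $I_{t+1}$ from $i$ to $j$. In the first case the set $S$ suffices. In the second, $k$ and $k'$ lie in one component, so the trace recurs at $t$ and charges $S \cup \{t\}$, while $A_t(k,k')\gamma_t \leq K_t \otimes \gamma_{S \cup \{t\}}$.
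\end{proof}

For the converse we must extract a nest from a computation of length $\mu_1 \cdots \mu_l \cdot m$, with a loss that does not depend on this ordinal. We treat the principal factors first, then the finite factor $m$, and finally reduce the depth.

Say that a matrix $M$ \emph{dominates} a nest with counts if it has the same source and target and, for every trace from $i$ to $j$, the entry $M(i,j)$ is defined and is at least $\gamma_S$ for each $S$ that the trace charges.

\begin{lemma}[Transfinite Levels]
\label{lem:infinite}
Let $\mu_1 \geq \dots \geq \mu_l$ be principal. Every matrix in $\G(\mu_1 \cdots \mu_l)$ dominates a nest of depth $l$ with counts $\mu_1, \dots, \mu_l$.
\end{lemma}
\begin{proof}
An ordinal sum is at least each of its summands. So if several matrices dominate nests, then their product dominates the concatenated path, equipped with the levels of any one of those nests. We now use induction on $l$. For $l = 0$, the matrix $M_\pi$ dominates $\pi$. For $l > 0$ it is enough to treat $M = \Lim_{\mu_l}(X, E, Y)$, where $X$, $E$ and $Y$ dominate nests of depth $l - 1$ on paths $\pi_X$, $\pi_E$ and $\pi_Y$.

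Choose $p \geq 1$ with $[\pi_E^p]$ idempotent, and take the path $\pi_X \, \pi_E^p \, \pi_E^p \, \pi_E^p \, \pi_Y$. Let $I_l$ be the middle block $\pi_E^p$, and take the lower levels from one copy of $\pi_E$ inside it. Since $M \geq X E^{3p} Y$ by Lemma~\ref{lem:iterate}, we need only consider a trace from $i$ to $j$ charging a set $S$ that contains $l$.

Such a trace induces a walk through $X, E, \dots, E, Y$. As it recurs at $l$, the part of this walk within $I_l$ can be closed to a cycle of $E$, and so lies in one component $C$. Let $S' = S \setminus \{l\}$. One of the arcs of that part has entry at least $\gamma_{S'}$. If $S' \neq \emptyset$, it is the arc for the copy of $\pi_E$ carrying the lower levels; otherwise, it is the arc for a copy in which the trace progresses. By \eqref{eq:B},
\[
M(i,j) \geq g(C)\mu_l \geq \gamma_{S'}\,\mu_l = \gamma_S,
\]
where the equality holds because the $\mu_t$ are non-increasing.
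\end{proof}

For the finite factor we follow \cite{CDZ14} in using Simon's factorisation forest theorem \cite{Sim90}. \emph{For each finite semigroup there is an $H$ such that every non-empty word over it is the sequence of leaves of an ordered tree of height at most $H$, in which each internal node has either two children, or three or more children whose products all equal the same idempotent.} We make the branching of this tree uniform by an entropy argument, in the manner of Shearer's lemma \cite{CGFS86}.

\begin{lemma}[Extraction]
\label{lem:extract}
There is a $K \in \Nat$, depending only on the size graph, such that whenever $(v, x) \mathrel{R^\beta} o$, some nest from $v$ to $f$ has counts afforded by $x$ with $\beta \leq K \otimes (\gamma_1 \cdots \gamma_h)$.
\end{lemma}
\begin{proof}
Let $\omega^\xi \cdot m$ be the leading term of $\beta$, and write $\omega^\xi = \mu_1 \cdots \mu_l$. By Lemma~\ref{lem:powers} and \eqref{eq:RG}, we have $(v,x) \mathrel{\rel{M_1 \cdots M_m}} o$ for some $M_s \in \G(\omega^\xi)$. Let $M_s$ dominate a nest on $\pi_s$ as in Lemma~\ref{lem:infinite}, and put $\pi = \pi_1 \cdots \pi_m$. If a trace along $\pi$ has coordinates $i = j_0, \dots, j_m$ at the boundaries of the pieces $\pi_s$, then
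\begin{equation}
x_i \geq M_m(j_{m-1}, j_m) + \dots + M_1(j_0, j_1). \label{eq:pieces}
\end{equation}
In particular, $x_i$ is at least the number of pieces in which the trace progresses. When $x_i > 0$, let $\lambda_i$ be the largest power of $\omega$ not exceeding $x_i$.

\emph{The nest.} Take a factorisation tree for $[\pi_1] \cdots [\pi_m]$, and identify its nodes with segments of $\pi$. The \emph{history} of a leaf $\pi_s$ records the set of triples $(i, k, k')$ with $x_i > 0$ and $M_s(k,k') \geq \lambda_i$. For each proper ancestor $u$ of the leaf, with child $u'$ leading to it, the history also records:
\begin{enumerate}[nosep,label=\roman*)]
\item the profile of $u'$;
\item for each of the parts of $u$ before and after $u'$, its profile or the fact that it is empty; and
\item the parity of the position of $u'$ among the children of $u$.
\end{enumerate}
The number of histories is bounded by some $K_0$ depending only on the size graph. Let $\Lambda$ be a set of at least $m / K_0$ leaves with the same history, and so with the same depth. Call these leaves and their ancestors \emph{marked}. Call a depth $d$ \emph{active} if both parts in (ii) are non-empty for the ancestor $u$ at depth $d$. The children of the marked nodes at an active depth all have the same idempotent profile. A marked internal node at an inactive depth has just one marked child, namely its first or its last.

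Fix a leaf $\pi_* \in \Lambda$. Our nest on $\pi$ has the $l$ levels of $\pi_*$, with counts $\mu_1, \dots, \mu_l$, followed by one level for each active depth $d$, from the bottom up. The segment for $d$ is the ancestor of $\pi_*$ at depth $d + 1$ (possibly $\pi_*$ itself), flanked by its neighbouring siblings.

To define the remaining counts, choose a leaf uniformly at random from $\Lambda$, and let $Z_d$ be its ancestor at depth $d$. Let $\eta_d$ be the conditional entropy, in bits, of $Z_{d+1}$ given $Z_d$. Then $\sum_d \eta_d = \log_2 |\Lambda|$, and $\eta_d = 0$ at inactive depths. Give the level for $d$ the count $\lfloor 2^{\eta_d} \rfloor$. The product of these finite counts is at least $m / (2^H K_0)$. Since $\beta \leq \omega^\xi \cdot 2m$, the required bound on $\beta$ holds with $K = 2^{H+1} K_0$.

\emph{Rerouting traces.} Let $\theta$ be a trace from $i$ that charges $S$. Split $S$ into its part $S'$ within $\{1, \dots, l\}$ and the remainder $S''$, which we regard as a set of active depths. Let $k_d$ and $k'_d$ be the coordinates of $\theta$ at the two ends of the ancestor of $\pi_*$ at depth $d$. Call a trace along a marked node of depth $d$ \emph{admissible} if it leads from $k_d$ to $k'_d$. As the histories agree, every marked node has an admissible trace, and any admissible trace along a marked child extends to one along its parent.

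If $d \in S''$, then admissible traces along \emph{all} the marked children of a node at depth $d$ extend simultaneously. Indeed, let $P$ be the common profile of its children. The trace $\theta$ shows that $P(k_d, k_{d+1})$ and $P(k'_{d+1}, k'_d)$ are defined, and $P(k'_{d+1}, k_{d+1})$ is defined because $\theta$ recurs. No marked child is first or last, and by parity no two are adjacent. So the gaps before, between and after them are non-empty, have profile $P$, and can be filled.

Now let $d_0$ be a depth of marked nodes that exceeds all depths in $S''$, and prescribe an admissible trace along each marked node of depth $d_0$. We claim that some trace along $\pi$ from $i$ contains at least $\gamma_{S''}$ of the prescribed traces. For a marked node $u$ of depth $d \leq d_0$, let $N(u)$ be the largest number of them contained in an admissible trace along $u$. Then $N(u) = 1$ if $d = d_0$. For $d < d_0$, the number $N(u)$ is at least the maximum of $N$ over the marked children of $u$, and at least their sum if $d \in S''$. For positive probabilities $p_j$ summing to $1$, concavity gives $\log \sum_j N_j \geq \sum_j p_j \log (N_j / p_j)$. Therefore
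\[
\mathbb{E} \log_2 N(Z_d) \geq \mathbb{E} \log_2 N(Z_{d+1}) +
\begin{cases}
\eta_d & \text{if } d \in S'', \\
0 & \text{otherwise.}
\end{cases}
\]
Summing over $d < d_0$ gives $N(\pi) \geq \gamma_{S''}$, as claimed.

\emph{Affordability.} We show that $\gamma_S \leq x_i$. Since $\theta$ progresses, $x_i \geq 1$, which settles the case $S = \emptyset$. There are two other cases.
\begin{description}[font=\normalfont]
\item[($S' = \emptyset$ and $S'' \neq \emptyset$):]
Let $d_0$ be the depth of $I_{\min S}$. The trace $\theta$ progresses in this segment, and all marked nodes at this depth have the same profile. So we can prescribe progressing traces along all of them. By the claim and \eqref{eq:pieces}, we have $x_i \geq \gamma_{S''} = \gamma_S$.

\item[($S' \neq \emptyset$):]
Let $d_0$ be the depth of $\pi_*$, let $(k, k') = (k_{d_0}, k'_{d_0})$, and let $M_*$ be the matrix belonging to $\pi_*$. Then $\gamma_{S'} \leq M_*(k,k') \leq x_i$. Since $\gamma_{S'}$ is a power of $\omega$, it is at most $\lambda_i$. If it is smaller, then $\gamma_S < \lambda_i$, because $\gamma_{S''}$ is finite. If it equals $\lambda_i$, then $M_s(k,k') \geq \lambda_i$ for every $\pi_s \in \Lambda$, because the histories agree. The claim and \eqref{eq:pieces} now give $x_i \geq \lambda_i \cdot \gamma_{S''} = \gamma_S$. \qedhere
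\end{description}
\end{proof}

The depth of the extracted nest grows with $l$. We remove this dependence, at no cost, by counting the recurrent classes of idempotents. This device is familiar from the theory of distance automata \cite{Kir05}.

\begin{lemma}[Merging Levels]
\label{lem:merge}
Suppose that $x$ affords the counts of a nest of depth $h > W$. Then the same path carries a nest of depth $h - 1$ with counts that are afforded by $x$ and whose ordinary product is no smaller.
\end{lemma}
\begin{proof}
Call $k$ \emph{recurrent} for an idempotent $P$ if $P(k,k)$ is defined. Two recurrent coordinates $k$ and $k'$ are in the same \emph{class} if $P(k,k')$ and $P(k',k)$ are defined. There are between $1$ and $W$ classes, since $\top$ is recurrent.

For $t < h$, say that $j$ is \emph{linked} to a class $C$ of $P_t$ if $[U_t](j,k)$ and $[V_t](k,j)$ are defined for some $k \in C$. By \eqref{eq:flank} this then holds for every $k \in C$. Each recurrent coordinate of $P_{t+1} = [U_t] P_t^W [V_t]$ is linked to some class, because a walk of length $W$ in $P_t$ repeats a coordinate. Coordinates linked to the same class lie in one class of $P_{t+1} = [U_t][V_t]$. We thus obtain an injection from the classes of $P_{t+1}$ to those of $P_t$. So the number of classes is non-increasing in $t$. As $h > W$, there is a $t$ for which the injection is a bijection, and then every class of $P_t$ has a coordinate linked to it.

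Delete level $t + 1$, and give level $t$ the count $\gamma_t \otimes \gamma_{t+1}$. The product of the counts does not decrease. It remains to show that if a trace $\theta$ from $i$ charges a set $S$ of the remaining levels with $t \in S$, then $S \cup \{t+1\}$ is charged to $i$ in the original nest.

Let $\theta$ cross $I_t$ from $k$ to $k'$, and cross $I_{t+1}^- I_{t+1} I_{t+1}^+$ from $a$ to $a'$. Since $\theta$ recurs at $t$, the coordinates $k$ and $k'$ lie in one class; let $j$ be linked to it. The entries $(P_{t+1}[U_t])(a, k)$ and $[V_t](k, j)$ are defined, and hence so is $P_{t+1}(a, j)$. Symmetrically, $P_{t+1}(j, a')$ is defined. We may therefore reroute $\theta$ as
\[
a \xrightarrow{\;I_{t+1}^-\;} j \xrightarrow{\;U_t\;} k \xrightarrow{\;I_t\;} k' \xrightarrow{\;V_t\;} j \xrightarrow{\;I_{t+1}^+\;} a',
\]
leaving it unchanged within $I_t$ and outside the displayed segment. The new trace still charges $S$, and it recurs at $t + 1$.
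\end{proof}

Together, these lemmas give one description of the size bound that is valid at finite and infinite ordinals alike.

\begin{theorem}[Structure of the Size Bound]
\label{thm:structure}
For each finitely progressing cyclic proof there is a positive integer $K$ such that the following hold for every configuration $(v,x)$.
\begin{enumerate}[nosep,label=\arabic*.]
\item If $(v,x)$ is live and $F(v,x) \geq \beta$ with $1 \leq \beta \in \Ord$, then some nest from $v$ to $f$ of depth $h \leq W$ has counts afforded by $x$ with $\beta \leq K \otimes (\gamma_1 \cdots \gamma_h)$.
\item If a nest from $v$ to $f$ of depth $h \leq W$ has counts with $K \otimes \gamma_S \leq x_i$ whenever $S$ is charged to $i$, then $(v,x)$ is live and $F(v,x) \geq \gamma_1 \cdots \gamma_h$.
\end{enumerate}
\end{theorem}
\begin{proof}
Let the integer $b \geq 1$ bound the edge weights, and let $F_1$ be the size bound obtained when all positive weights are replaced by $1$. Then $F_1 \leq F \leq b \cdot F_1 \leq b \otimes F_1$, since $b \cdot F_1$ satisfies \eqref{eq:F}. So it suffices to treat $F_1$, to which Lemma~\ref{lem:FR} applies. The first claim follows from Lemmas~\ref{lem:extract} and~\ref{lem:merge}. The second follows from Lemma~\ref{lem:pump}. It mentions a nest only through its source, depth and charged sets, for which there are finitely many possibilities, so a single $K$ serves for all nests.
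\end{proof}

We can now state the transfer principle. Fix a vertex $v = (\nu, \tau)$, an integer $q \geq 1$, and a non-zero polynomial $p$ with coefficients in $\Nat$ and variables $x_\sigma$ for $\sigma \in \TA(\nu)$. We evaluate $p$ at ordinals using $\oplus$ and $\otimes$, and omit the coordinate $\top$ from vectors. Say that \emph{$F^q = O(p)$ on} a set of vectors if there is a $D \in \Nat$ such that
\[
F(v,x) \neq \infty \quad \text{and} \quad F(v,x)^{\otimes q} \leq D \otimes p(x)
\]
for all $x$ in the set with $(v,x)$ live. For a nest from $v$ and a non-negative vector $z = (z_1, \dots, z_h)$, let $\ell_\sigma(z)$ be the largest sum $\sum_{t \in S} z_t$ with $S$ charged to $\sigma$, or $0$ if there is no such $S$.

\begin{theorem}[Transfer Principle]
\label{thm:transfer}
Let $\prf$ be finitely progressing, and let $\mu$ be any principal ordinal. The following are equivalent:
\begin{enumerate}[nosep,label=\arabic*.]
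\item $F^q = O(p)$ on the vectors of positive integers;
\item $F^q = O(p)$ on the vectors of positive ordinals;
\item $F^q = O(p)$ on the vectors with entries in $\{\mu, \mu^2, \mu^3, \dots\}$;
\item for every nest from $v$ to $f$ of depth $h \leq W$ and every $z \in \Nat^h$,
\begin{equation}
q \sum_{t} z_t \;\leq\; \max_{a} \sum_{\sigma} a_\sigma \, \ell_\sigma(z), \label{eq:linear}
\end{equation}
where $a$ ranges over the exponent vectors of the monomials of $p$.
\end{enumerate}
When they hold, we may take $D = K^q$ in (2), with $K$ as in Theorem~\ref{thm:structure}.
\end{theorem}
\begin{proof}
Clearly (2) implies (1) and (3).
\begin{description}[font=\normalfont]
\item[(1 or 3 $\Rightarrow$ 4):]
Let $\alpha$ be $2$ or $\mu$, respectively; its finite powers are the same for both products. Fix a nest and $z$, and let $\rho$ be the right-hand side of \eqref{eq:linear}. For $n \in \Nat$, put $\gamma_t = \alpha^{n z_t}$ and $x_\sigma = \alpha^{n \ell_\sigma(z) + K}$. By the second part of Theorem~\ref{thm:structure},
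\[
\alpha^{nq \sum_t z_t} \leq F(v,x)^{\otimes q} \leq D \otimes p(x) \leq \alpha^{n\rho + n_0}
\]
for some $n_0 \in \Nat$ independent of $n$. Letting $n$ grow gives \eqref{eq:linear}.

\item[(4 $\Rightarrow$ 2):]
By homogeneity, \eqref{eq:linear} holds for all non-negative rational $z$. For each nest, this is a universal sentence in the language of ordered groups. Every totally ordered abelian group embeds in a non-trivial divisible one, and all of the latter are elementarily equivalent to $\mathbb{Q}$. So the sentence holds in every totally ordered abelian group.

Under $\otimes$, the positive ordinals in $\Ord$ form a cancellative, totally ordered commutative monoid. Applying \eqref{eq:linear} in its group of fractions, we find that whenever a vector $x$ of positive ordinals affords the counts of one of our nests,
\[
(\gamma_1 \otimes \dots \otimes \gamma_h)^{\otimes q} \leq \max_a \bigotimes_\sigma x_\sigma^{\otimes a_\sigma} \leq p(x).
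\]
By the first part of Theorem~\ref{thm:structure}, every ordinal $\beta \leq F(v,x)$ in $\Ord$ therefore satisfies $\beta^{\otimes q} \leq K^q \otimes p(x)$. Hence $F(v,x) \neq \infty$, and $F(v,x)$ satisfies the same inequality. \qedhere
\end{description}
\end{proof}

Let us return to the comparison of $\tau$ with a single $\sigma \in \TA(\nu)$. Define the \emph{exponent} $r$ to be the supremum of $z_1 + \dots + z_h$, over all nests from $v$ to $f$ of depth at most $W$ and all non-negative rational $z$ with $\ell_\sigma(z) \leq 1$. We take $r = 0$ if there are no nests. Finitely many linear programs are involved, so $r$ is rational or infinite. It is infinite exactly when some level of one of these nests lies in no set charged to $\sigma$.

Say that $\prf$ \emph{preserves the stage} $\lambda$ if $x_\sigma < \lambda$ implies $F(v,x) < \lambda$ for all live $(v,x)$. When sizes are stages of inductive definitions, this expresses that the entailment survives cutting both definitions off at $\lambda$.

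\begin{corollary}
\label{cor:exponent}
Let $\prf$ be finitely progressing.
\begin{enumerate}[nosep,label=\arabic*.]
\item For $a \in \Nat$, we have $F^q = O(x_\sigma^a)$ on the vectors of positive ordinals if and only if $r \leq a/q$.
\item Any given principal stage is preserved if and only if $r < \infty$.
\item All infinite powers of $\omega$ are preserved if and only if $r \leq 1$.
\item If $\tau \leq^\nu_\prf \sigma$ and $\Theta$ has the branching descent property, then $\Theta(\tau, m) \leq K \otimes \Theta(\sigma, m)$ at every point $(\nu, \tau, m)$.
\end{enumerate}
\end{corollary}
\begin{proof}
The first claim is Theorem~\ref{thm:transfer} for $p = x_\sigma^a$. Since $F$ is monotone, it gives the `if' directions of the next two. If $r = \infty$, give an arbitrary count to a level lying in no set charged to $\sigma$, and count $1$ to the others. By Theorem~\ref{thm:structure}, $F$ takes arbitrarily large values with $x_\sigma = K$. If $r > 1$, choose a nest and $z \in \Nat^h$ with $\sum_t z_t > n$, where $n = \ell_\sigma(z)$. The counts $\omega^{z_t}$ give a configuration with $x_\sigma = \omega^n \cdot K$ and $F(v,x) \geq \omega^{n+1}$.

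For the last claim, a path from $v$ to $f$ consists of a right-hand trace to a non-excluded terminal pair, some turns around the loop there if the pair is equated, and a final edge. The matching left-hand trace continues around that loop. So every sequence of moves from $(v,x)$ to $o$ has total weight at most $x_\sigma$. The function giving the largest total weight of a sequence of moves to $o$, or $\infty$ if there is no largest, satisfies \eqref{eq:F}. Hence $F(v,x) \leq x_\sigma$ when $x_\sigma$ is finite. By Theorem~\ref{thm:transfer} and monotonicity, $F(v,x) \leq K \otimes x_\sigma$ in general, and Theorem~\ref{thm:sound} applies.
\end{proof}

By Example~\ref{ex:factor}, the constant in the last claim must depend on the proof. Fractional exponents arise for finite sizes \cite{CDZ14}, and so they also arise for ordinals. The next example obtains a transfinite bound from a purely finite calculation.

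\begin{example}
\label{ex:threehalves}
Let the root pass $\sigma$, with step $0$, to six values $g, x, y, u, z, w$ at a second node. That node has an edge to a ground pair, and three loops with right-hand step $1$; the other two edges have right-hand step $0$. We describe the left-hand trace pairs of the loops by inequalities, priming the values in the premise, with $>$ for step $1$ and $\geq$ for step $0$:
\begin{align*}
\mathsf{a}:\quad & x > x',\ z > z', && \text{and } g, y, u, w \text{ do not increase;} \\
\mathsf{b}:\quad & y > y',\ u \geq z',\ z \geq w', && \text{and } g, x, u, w \text{ do not increase;} \\
\mathsf{c}:\quad & y > y',\ g \geq x',\ \min(z,w) \geq \max(u',z'), && \text{and } g \text{ does not increase.}
\end{align*}
On a tail of any infinite path, $y$ or $x$ progresses infinitely often.

Suppose that $\sigma$ has finite size $N$, and cut a run into blocks at the loops $\mathsf{c}$. Let block $s$ consist of $k_s$ stretches of $\mathsf{a}$'s separated by $\mathsf{b}$'s, with total length $n_s$ and greatest length $m_s$. The value $x$ gives $n_s \leq N$, and $y$ gives $\sum_s k_s \leq N + 1$. A trace through $u$, $z$ and $w$ can select one stretch in each block, so $\sum_s m_s \leq N$. Since also $n_s \leq k_s m_s$, the Cauchy--Schwarz inequality gives $\sum_s n_s \leq \sum_s \sqrt{N k_s m_s} \leq (N+1)^{3/2}$. Write $F(\alpha)$ for the size bound at the root. Theorem~\ref{thm:transfer} now yields a $D \in \Nat$ with
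\[
F(\alpha) \otimes F(\alpha) \leq D \otimes \alpha \otimes \alpha \otimes \alpha \qquad \text{for every ordinal } \alpha \geq 1.
\]
In particular, $F(\omega) < \omega^2$. On the other hand, for $(k,j,i) \in \Nat^3$ consider the values
\[
g = \omega^2, \quad x = \omega j + i, \quad y = \omega k + j, \quad z = \omega k + i, \quad u = \omega(k+1), \quad w = \omega k .
\]
The loops $\mathsf{a}$, $\mathsf{b}$ and $\mathsf{c}$ give moves to $(k,j,i)$ from $(k,j,i+1)$, $(k,j+1,0)$ and $(k+1,0,0)$, respectively. So the size bound at $(k,j,i)$ is at least $\omega^2 k + \omega j + i$. Thus $F(\omega^2) \geq \omega^3$, and $r = 3/2$.
\end{example}

\begin{remark}
The same results apply to a terminating size-change system \cite{LJB01} with values in an ordinal $\alpha$. Give its transitions weight $1$, add a non-increasing coordinate that strictly bounds all new values, and allow an exit to $f$ from each flow point. Add a root carrying only that coordinate, with an edge of weight $1$ to each flow point. The size bound at the root, at the value $\alpha$, is the ordinal height $H(\alpha)$ of the transition relation. Thus $H(\alpha)$ is computable for $\alpha < \varepsilon_0$. Moreover, there is a $D$ with $H(\alpha)^{\otimes q} \leq D \otimes \alpha^{\otimes a}$ for all $\alpha \geq 1$ exactly when $a/q$ is at least the exponent of \cite{CDZ14}.
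\end{remark}

Lastly, the fourth condition of Theorem~\ref{thm:transfer} yields a decision procedure. For linear bounds and finite sizes, the following result corresponds to that of \cite{DPT25}, and the lower bound is obtained in the same way as there.

\begin{corollary}
Given a finitely progressing cyclic proof, a vertex $v$, an integer $q$ and a polynomial $p$ (as a list of monomials, with all numbers in binary), it is PSPACE-complete to decide whether $F^q = O(p)$ on the vectors of positive ordinals.
\end{corollary}
\begin{proof}
By Savitch's theorem, it suffices to guess and verify a failure of \eqref{eq:linear} in polynomial space. Guess $h \leq W$ and profiles $[I_1]$, $[U_t]$ and $[V_t]$ that fit together into a path from $v$ to $f$, make each $P_t$ idempotent, and satisfy \eqref{eq:flank}. Verify that they are profiles of paths, with $I_1$ positive, by guessing these paths edge by edge. Such paths yield a nest with the guessed profiles, since copies of $I_t$ can be inserted as flanks. The profiles determine whether $S$ is charged to $\sigma$: one tries all choices of coordinates at the ends of the segments.

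For a fixed nest, failure of \eqref{eq:linear} is a conjunction of strict homogeneous linear inequalities in $h$ non-negative variables, whose coefficients have polynomially many bits. By Cramer's rule, if it has a solution then it has an integer solution with polynomially many bits. We guess this solution and evaluate each $\ell_\sigma(z)$ by enumerating the sets $S$.

For hardness, we reduce from universality of non-deterministic finite automata. The root passes $\sigma$ to the initial states, which, like all states, are left-hand trace values at a second node. That node has one loop for each letter, whose trace pairs are the transitions on that letter. It also has an edge passing the accepting states to a single value, which is equated with $\tau$ at a terminal pair. All these steps, and all right-hand steps, are $0$. One further left-hand value, unconnected to the others, progresses on every loop and makes this a cyclic proof. If the automaton is universal, then $F(v,x) \leq x_\sigma$. Otherwise some path leaves the equated value unconstrained, and $F(v,x) = \infty$.
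\end{proof}

\end{document}
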